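# A Short Proof that the Edit-Distance Is Not Negative Definite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Haffner, and Mohri showed that the edit-distance is a symmetric rational kernel that is never positive definite, and is negative definite exactly when the alphabet has one letter. For two or three letters, their proof rests on numerically computed eigenvalues. This note derives the whole theorem from the definitions. The five strings $a, aa, bb, ab, ba$ and one line of integer arithmetic settle every alphabet with more than one letter, and a sum of squares settles the one-letter case. No counter-example has fewer strings, fewer letters, or a smaller maximum length. A brief proof of the same authors' closure theorem is also included.

## 1 Motivation

A distance $d$ is often turned into a kernel by forming $\exp(-td)$. By a theorem of Schoenberg, this kernel is positive definite for all $t>0$ exactly when $d$ is negative definite [3]. The result that Cortes, Haffner, and Mohri single out as new in their study of rational kernels is that the edit-distance fails this condition as soon as there are two letters [5, Proposition 4]. It is the main theorem reproved here.

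Their proof gives an explicit counter-example, $\{abc, bad, dab, adc, bcd\}$, which needs four letters. For two or three letters, it combines Schoenberg's theorem with a plot of the smallest eigenvalue of the matrix of $\exp(-d_e)$ on $\{a,b\}^n$, where $d_e$ is the edit-distance. The survey [7] repeats this argument and reads negative values from the plot for $n\ge 6$, that is, for matrices of order 64 and above. For one letter, the proof invokes the theorem that square roots of non-negative negative definite kernels are negative definite. Further counter-examples, on four or more letters, have been found by computer search [14].

The closest earlier work, and the simplest earlier route to the binary case that I know, is due to Andoni, Deza, Gupta, Indyk, and Raskhodnikova [1]. They construct binary strings realizing the shortest-path metric of the complete bipartite graph $K_{2,n}$, and bound the distortion needed to embed it in squared Euclidean distance. The case $n=3$ implies that $d_e$ is not negative definite. Much stronger distortion bounds are known, with much longer proofs [2].

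The proof below needs no construction of $K_{2,3}$. The four binary strings of length two form a square, and the string $a$ can replace its corner $aa$. This is already an obstruction, since three corners of a Euclidean square determine the fourth. The example has nine symbols in all, and its distances can be read off at sight. The underlying five-point metric is known in graph theory: apart from $K_{2,3}$, its graph is the only connected one on five vertices whose distance is not negative definite [12]. What I have not found in the literature is its occurrence among the shortest binary strings.

Section 3 treats the other principal result of [5], the closure theorem. Section 4.1 contains the complete proof of the main theorem, and uses only Section 2.

## 2 Preliminaries

For a function $K: X\times X\to\mathbb R$ and a finitely supported function $c: X\to\mathbb R$, write

$$Q_K(c)=\sum_{x,y\in X}c(x)\,c(y)\,K(x,y).$$

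**Definition 1.** *A symmetric function $K$ is* positive definite symmetric *(PDS) if $Q_K(c)\ge 0$ for all $c$. It is* negative definite symmetric *(NDS) if $Q_K(c)\le 0$ for all $c$ with $\sum_x c(x)=0$.*

If $K(x,y)=\sum_k f_k(x)f_k(y)$ on the support of $c$, for finitely many real functions $f_k$, then

$$Q_K(c)=\sum_k\Big(\sum_x c(x)f_k(x)\Big)^2\ \ge 0. \tag{1}$$

Throughout, $\Sigma$ is a non-empty finite alphabet, $\epsilon$ is the empty string, and $|x|$ is the length of $x\in\Sigma^*$.

A *weighted transducer* $T$ over a semiring $(\mathbb K,\oplus,\otimes,\overline 0,\overline 1)$ is a finite automaton whose transitions carry a weight in $\mathbb K$, and an input and an output label in $\Sigma\cup\{\epsilon\}$. Its initial and final states also carry weights. The weight of an accepting path is the $\otimes$-product of its initial weight, its transition weights, and its final weight. The value $[\![T]\!](x,y)$ is the $\oplus$-sum of the weights of the accepting paths with input $x$ and output $y$. As in [5], all transducers considered are assumed *regulated*, meaning that these sums are defined. In the *tropical semiring* $\mathbb R\cup\{\pm\infty\}$, $\oplus$ is $\min$ and $\otimes$ is $+$.

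**Definition 2 ([5]).** *A* rational kernel *is a function $K_T(x,y)=\psi([\![T]\!](x,y))$, where $T$ is a weighted transducer and $\psi:\mathbb K\to\mathbb R$ is any map.*

**Definition 3 ([10]).** *The* edit-distance *$d_e(x,y)$ is the least number of insertions, deletions, and substitutions of single letters that turn $x$ into $y$.*

## 3 Closure Properties of PDS Rational Kernels

The standard constructions for union, concatenation, and iteration [9] give transducers satisfying

$$[\![T_1\oplus T_2]\!]=[\![T_1]\!]\oplus[\![T_2]\!],\qquad [\![T^*]\!]=\bigoplus_{n\ge0}[\![T^n]\!],$$

$$[\![T_1\otimes T_2]\!](x,y)=\bigoplus_{x=uv,\ y=u'v'}[\![T_1]\!](u,u')\otimes[\![T_2]\!](v,v').$$

Here $T^n$ is the $n$-fold $\otimes$-product, and $T^0$ has value $\overline 1$ at $(\epsilon,\epsilon)$ and $\overline 0$ elsewhere. A morphism $\psi$ is *continuous* if it also preserves the infinite sums that are defined.

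The next statement is Theorem 2 of [5], and its second part is a case of Haussler's theorem on convolution kernels [8]. The gain here is modest. The classical rank-one argument for Schur's product theorem replaces the appeals to tensor products of kernels and to Hilbert space representations.

**Theorem 1.** *Fix $\psi$, and let $K_{T_1}$, $K_{T_2}$, and $K_T$ be PDS.*

1. *If $\psi:(\mathbb K,\oplus,\overline0)\to(\mathbb R,+,0)$ is a monoid morphism, then $K_{T_1\oplus T_2}$ equals $K_{T_1}+K_{T_2}$ and is a PDS rational kernel.*
2. *If $\psi$ is a semiring morphism into $(\mathbb R,+,\times,0,1)$, then $K_{T_1\otimes T_2}$ is a PDS rational kernel.*
3. *If $\psi$ is a continuous semiring morphism, then $K_{T^*}$ is a PDS rational kernel.*

*Proof.* The three kernels are rational by construction. The first claim holds because $\psi$ is additive and $Q_K$ is linear in $K$.

For the second, fix $N$ and restrict attention to strings of length at most $N$. Diagonalizing two finite positive semidefinite matrices gives $K_{T_1}(x,y)=\sum_i f_i(x)f_i(y)$ and $K_{T_2}(x,y)=\sum_j g_j(x)g_j(y)$. Put $h_{ij}(x)=\sum_{x=uv}f_i(u)g_j(v)$. Then

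$$K_{T_1\otimes T_2}(x,y)=\sum_{x=uv,\ y=u'v'}K_{T_1}(u,u')\,K_{T_2}(v,v')=\sum_{i,j}h_{ij}(x)h_{ij}(y).$$

Since $N$ is arbitrary, this kernel is PDS by (1).

For the third, $K_{T^0}$ is symmetric with quadratic form $c(\epsilon)^2$, so every $K_{T^n}$ is PDS by induction. By continuity, $K_{T^*}=\sum_n K_{T^n}$. This kernel is symmetric, and its quadratic form is a sum of non-negative terms. $\square$

## 4 The Edit-Distance

### 4.1 Main Theorem

The following is Proposition 4 of [5] in full. The transducer in the proof is that of [11], and the correspondence between edits and alignments goes back to [13]. The one-letter case uses the standard decomposition of a line metric into cuts [6]. These steps are written out so that the proof relies on no outside result.

**Theorem 2.** *Over any non-empty finite alphabet $\Sigma$, the edit-distance $d_e$ is a symmetric rational kernel. It is not PDS, and it is NDS if and only if $|\Sigma|=1$.*

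*Proof.* **Two or more letters.** Let $a\ne b$ be letters of $\Sigma$. Each of $a, aa, bb$ is one edit away from each of $ab, ba$. The four remaining distances are

$$d_e(a,aa)=1,\qquad d_e(a,bb)=d_e(aa,bb)=d_e(ab,ba)=2.$$

Indeed, in the last three pairs two edits suffice, while one insertion cannot remove an $a$ and one substitution cannot change two positions.

Let $c$ equal $2$ on $a,aa,bb$, equal $-3$ on $ab,ba$, and vanish elsewhere. Then $\sum_x c(x)=0$, and summing over the ten unordered pairs gives

$$\tfrac12\,Q_{d_e}(c)=2^2\,(1+2+2)+3^2\cdot 2-6\cdot(2\cdot 3)=2>0. \tag{2}$$

So $d_e$ is not NDS.

**One letter.** Here $d_e(x,y)=\big||x|-|y|\big|=|x|+|y|-2\min(|x|,|y|)$. If $\sum_x c(x)=0$, the terms $|x|$ and $|y|$ contribute nothing to $Q_{d_e}(c)$. The minimum counts the integers $k\ge1$ with $k\le|x|$ and $k\le |y|$. Hence, by (1),

$$Q_{d_e}(c)=-2\sum_{k\ge1}\Big(\sum_{|x|\ge k}c(x)\Big)^2\le0 .$$

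**Not PDS.** For $a\in\Sigma$, the coefficients $c(\epsilon)=1$ and $c(a)=-1$ give $Q_{d_e}(c)=-2$.

**Symmetric and rational.** Edits are reversible, so $d_e$ is symmetric. Let $T$ be the tropical transducer with a single state, initial and final with weight $0$, and one loop for each pair of labels $(\alpha,\beta)\neq(\epsilon,\epsilon)$. The loop has weight $0$ if $\alpha=\beta$ and weight $1$ otherwise. Only finitely many paths have a given input and output, so $T$ is regulated.

A path of weight $k$ with input $x$ and output $y$ lists $k$ edits turning $x$ into $y$. Conversely, given $k$ such edits, start from the path of weight $0$ for $(x,x)$ and apply them to its output. An insertion adds a transition $(\epsilon,\beta)$. A substitution or deletion changes the output label of one transition, which is dropped if it becomes $(\epsilon,\epsilon)$. Each step adds at most $1$ to the weight. Thus $[\![T]\!]=d_e$, and any $\psi$ that is the identity on $\mathbb R$ gives $K_T=d_e$. $\square$

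The proof is complete, and the rest of this section is supplementary. The geometry behind (2) is given by Euler's identity for four points of a Euclidean space:

$$\|p-q+r-s\|^2=\|p-q\|^2+\|q-r\|^2+\|r-s\|^2+\|s-p\|^2-\|p-r\|^2-\|q-s\|^2 .$$

The cycles $(aa,ab,bb,ba)$ and $(a,ab,bb,ba)$ both have sides at edit-distance $1$ and diagonals at edit-distance $2$. A map $\phi$ with $\|\phi(x)-\phi(y)\|^2=d_e(x,y)$ would therefore satisfy

$$\phi(aa)=\phi(ab)-\phi(bb)+\phi(ba)=\phi(a),$$

contradicting $d_e(a,aa)=1$.

### 4.2 Size of the Counter-Example

By Theorem 2, a counter-example needs two letters. The next proposition shows that it also needs five strings, one of them of length at least two. It shows further that a binary counter-example based on $K_{2,3}$, as in [1], must use longer strings than the one above. The first part is classical [4].

**Proposition 1.**

1. *Every metric on at most four points is NDS.*
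2. *The restriction of $d_e$ to strings of length at most one is NDS.*
3. *No five strings of length at most two over $\{a,b\}$ realize the metric of $K_{2,3}$.*

*Proof.* For the first claim, take points $x_0,\dots,x_3$, with repetitions allowed, and coefficients $c_0,\dots,c_3$ of sum zero. For $1\le i,j\le3$, put

$$G_{ij}=d(x_i,x_0)+d(x_j,x_0)-d(x_i,x_j).$$

The triangle inequality gives $0\le G_{ij}\le G_{ii}$ and $G_{13}+G_{23}-G_{12}\le G_{33}$. Number the points so that $G_{12}$ is the smallest off-diagonal entry. Then

$$\begin{aligned}-Q_d(c)=\sum_{i,j=1}^3c_ic_jG_{ij}={}&G_{12}(c_1+c_2+c_3)^2+(G_{33}-G_{13}-G_{23}+G_{12})\,c_3^2\\&+\sum_{i=1}^2\Big[(G_{i3}-G_{12})(c_i+c_3)^2+(G_{ii}-G_{i3})\,c_i^2\Big]\ \ge0 .\end{aligned}$$

For the second, distinct strings of length at most one are at distance $1$. So $Q_{d_e}(c)=-\sum_x c(x)^2$ whenever $\sum_x c(x)=0$.

For the third, a copy of $K_{2,3}$ consists of three strings at mutual distance $2$ and two common neighbors at distance $2$ from each other. Among the non-empty strings available, the pairs at distance $2$ are $\{ab,ba\}$, $\{a,bb\}$, $\{bb,aa\}$, and $\{aa,b\}$. These contain no triangle, so one of the three strings is $\epsilon$. Its only neighbors are $a$ and $b$, which are at distance $1$. $\square$

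### 4.3 Exponential Kernels

The computation in [5] also indicates that $\exp(-d_e)$ is not PDS. This is not part of the theorem, but it too can be proved without numerical work, and at every scale. The argument uses the idea of [1] of realizing $K_{2,n}$ by binary strings.

**Proposition 2.** *If $|\Sigma|\ge2$, then $K=\exp(-td_e)$ is not PDS for any $t>0$.*

*Proof.* Let $u=(ab)^n$, $v=(ab)^{n-1}$, and $x_i=(ab)^{i-1}a(ab)^{n-i}$ for $1\le i\le n$. Each $x_i$ is one edit away from both $u$ and $v$, and $d_e(u,v)=2$. For $i<j$, the strings $x_i$ and $x_j$ differ at position $2i$ but have the same letter counts. Every single edit changes some letter count, so $d_e(x_i,x_j)=2$.

Put $q=e^{-t}$ and $s=nq/(1+q^2)$. With $c(x_i)=1$ and $c(u)=c(v)=-s$,

$$Q_K(c)=n+n(n-1)q^2+2s^2(1+q^2)-4nqs=\frac{n(1-q^2)\big(1-(n-1)q^2\big)}{1+q^2}.$$

This is negative once $n>1+e^{2t}$. $\square$

## 5 Conclusion

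The edit-distance fails to be negative definite because the distinct strings $a$ and $aa$ complete the same three strings to a square. This observation replaces the eigenvalue computation, Schoenberg's theorem, and the four-letter example in the original proof by the single inequality (2). The counter-example is optimal in the number of letters, the number of strings, and their maximum length.
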